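# The Price of Not Normalizing: Optimal Predetermined Methods for (Stochastic) Generalized-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient normalization is the standard remedy when curvature grows with the gradient norm, but its advantage has been proved only against particular competitors. We determine its advantage over all *predetermined* methods. These subtract nonnegative combinations of past gradients, with weights chosen before the run, possibly at random. They include arbitrary schedules of learning rate, momentum, averaging and restarts.

For nonconvex $(L_0,L_1)$-smooth problems with initial gap $\Delta$ and small target $\epsilon$, normalized gradient descent takes $O(\Delta L_0/\epsilon^2)$ iterations and gradient descent takes $O(\Delta(L_0+L_1^2\Delta)/\epsilon^2)$. We prove that the optimal complexity of predetermined methods is the **geometric mean** of these two quantities, up to one logarithm. For sublinear curvature growth, our upper and lower bounds match up to constants. The upper bound is attained by a randomized momentum method. With one sample per iteration and no normalization or clipping, this method also attains the optimal $\epsilon^{-4}$ noise term under affine variance. We extend both bounds to generalized Polyak–Łojasiewicz geometry.

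## 1 Introduction

Many learning objectives have no useful global smoothness constant. Zhang et al. (2020a) proposed instead to bound the Hessian by $L_0+L_1\|\nabla F\|$. They showed that clipped gradient descent then outperforms gradient descent (GD) with a constant learning rate. This separation has become a principal theoretical argument for adaptive methods.

Yang et al. (2025) developed the argument in two directions. They analyzed adaptively normalized GD under a generalized Polyak–Łojasiewicz (PŁ) condition and compared its guarantee with one for GD. For stochastic problems, they normalized by an independent sample and obtained $O(\epsilon^{-4})$ complexity at constant batch size, under an almost-sure affine noise bound.

These comparisons do not determine how much normalization contributes. A method that never looks at the gradient norm can still use warm-up, long steps, momentum and randomization. Some combination of these might close the gap. This leads to two questions.

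- *Q1: How much faster is normalization than the best method whose coefficients are fixed in advance?*
- *Q2: Is normalization or clipping needed to obtain the optimal noise term from one sample per iteration?*

### 1.1 Our Contributions

We prove a lower bound for every predetermined method with nonnegative weights (Theorem 1). The weights may be random and may depend on all problem parameters, and the method is credited with its best iterate. The proof shows that fast progress on a hard nonconvex instance forces fast escape from a saddle point. Fast escape, in turn, lets the objective hide steep rises between iterates.

We match this bound with a momentum method (Theorem 2). It reduces the slowdown of GD relative to normalized GD to its square root, without convexity or higher-order smoothness. No deterministic learning-rate schedule for GD can do so (Proposition 1).

The same method answers Q2 in the negative. Under affine variance, its noise term matches that of the best adaptive algorithms. Finally, Theorem 3 carries both bounds over to generalized PŁ geometry.

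## 2 Related Work

**Generalized-Smoothness.** Chen et al. (2023) extended the condition of Zhang et al. (2020a) to a growth exponent $\alpha\le1$. Li et al. (2023) allowed more general growth and analyzed GD and SGD by confining the trajectory to a sublevel set, an idea we also use. Their bounds pay for the curvature of that whole set, including in the noise term.

**Algorithms and Lower Bounds.** Clipping and normalization attain the leading terms of smooth optimization (Zhang et al., 2020b; Liu and Zhou, 2025). The closest earlier lower bounds concern GD with a constant learning rate (Zhang et al., 2020a; Crawshaw et al., 2022) and heavy ball with constant parameters (Wang et al., 2024). Crawshaw and Liu (2025) treat AdaGrad variants and single-step adaptive SGD. Predetermined nonnegative schedules have also been studied in smooth convex optimization (Ma and Chen, 2026). We know of no earlier generalized-smooth separation that covers arbitrary momentum schedules.

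| Method | Exact gradients | Leading noise term |
|---|---|---|
| Clipped or normalized methods (Zhang et al., 2020b; Liu and Zhou, 2025) | $O(\Delta L_0/\epsilon^2)$ | $\Delta L_0\tau_2^2/\epsilon^4$ |
| GD and SGD (Li et al., 2023) | $O(\Delta\bar L/\epsilon^2)$ | polynomial in $L_1$, times $\epsilon^{-4}$ |
| GD with any deterministic schedule (Proposition 1) | $\tilde\Omega(\Delta\bar L/\epsilon^2)$ | – |
| Any predetermined method (Theorem 1) | $\tilde\Omega(\Delta\sqrt{L_0\bar L}/\epsilon^2)$ | – |
| Randomized momentum (Theorem 2) | $O(\Delta\sqrt{L_0\bar L}/\epsilon^2)$ | $\Delta L_0\tau_2^2/\epsilon^4$ |

*Table 1: Complexities for $\alpha=1$, $\epsilon\le L_0/L_1$ and variance $\tau_2^2$. Here $\bar L=L_0+L_1^2\Delta$.*

**Techniques.** Our algorithm is a form of the continuized Nesterov method of Even et al. (2021), studied for nonconvex problems by Hermant et al. (2025). The identity behind its exponential step lengths was used by Zhang and Cutkosky (2024). Our contribution here is the generalized-smooth guarantee and its optimality.

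A geometric mean also appears for smooth functions with small negative curvature (Carmon et al., 2018). In our setting, negative curvature can be as large as positive curvature. Our lower bound uses the chain function of Carmon et al. (2020). Shaping an objective between iterates is a familiar device; see Drori and Shamir (2020).

## 3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $F^*=\inf F$. Fix $L_0,L_1>0$ and $\alpha\in(0,1]$, and define
$$\ell(u)=L_0+L_1u^\alpha,\qquad \bar L(s)=L_0+L_1(L_1s)^{\alpha/(2-\alpha)}.$$
For $k\ge1$ we have $\ell(ku)\le k\ell(u)$ and $\bar L(ks)\le k\bar L(s)$. Define $\Gamma:[0,\infty)\to[0,\infty)$ and the odd bijection $\Psi:\mathbb R\to\mathbb R$ by
$$s=\int_0^{\Gamma(s)}\frac{u\,du}{\ell(u)},\qquad \Psi(G)=\int_0^G\frac{du}{\ell(|u|)}.$$
Put $\Lambda=1$ if $\alpha<1$, and $\Lambda=1+\log(\bar L(\Delta)/L_0)$ if $\alpha=1$. The positive constants $c,C$ and those hidden in $\lesssim$ depend only on $\alpha$, and in Theorem 3 also on $\rho$.

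## 4 Generalized-Smooth Nonconvex Optimization

We minimize $F:\mathbb R^d\to\mathbb R$ from an initial point $w_0$.

**Assumption 1 (Generalized-smooth).** We have $F(w_0)-F^*\le\Delta$. The gradient is locally Lipschitz, and $\|\nabla^2F\|\le\ell(\|\nabla F\|)$ almost everywhere.

**Lemma 1.** *Let Assumption 1 hold. For $u>0$, let $\psi_u(w)$ be the projection of $\nabla F(w)$ onto the ball of radius $u$ about the origin.*

*(a) The map $\psi_u$ is $\ell(u)$-Lipschitz on $\mathbb R^d$.*

*(b) If $\|\nabla F(w)\|\ge u$, a step of length $u/\ell(u)$ along $-\nabla F(w)$ decreases $F$ by at least $u^2/(2\ell(u))$. In particular, $G=\|\nabla F(w)\|$ satisfies $G^2\le2\ell(G)(F(w)-F^*)$.*

*(c) If $G^2\le2\ell(G)s$, then $\ell(G)\le4\bar L(s)$.*

See Appendix A. There are thus two relevant curvatures. By (b), normalized GD reaches gradient norm below $\epsilon$ within $2\Delta\ell(\epsilon)/\epsilon^2$ steps, so it pays for the curvature at the target. GD pays for $\bar L(\Delta)$, which bounds the curvature on the initial sublevel set up to a constant.

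**Remark 1.** Assumption 1 is the Hessian form used by Zhang et al. (2020a) and Chen et al. (2023). By Lemma 1(a), it is equivalent up to a factor of two to the symmetric condition in Remark 2 of Yang et al. (2025). Their asymmetric Assumption 1 is stronger. Our upper bounds apply under it, while our lower bounds concern the symmetric class.

**Definition 1 (Predetermined method).** A predetermined method receives a possibly stochastic gradient $g_j$ at each $w_j$ and sets
$$w_t=w_0-\sum_{j<t}h_{t,j}\,g_j,\qquad h_{t,j}\ge0.$$
The array $(h_{t,j})$ may be random. Its law may depend on the dimension, horizon, target and all class parameters, but not on $F$ or the oracle's answers.

With their usual nonnegative parameters, heavy ball, Nesterov's method, extragradient and optimistic GD all have this form. The class is closed under iterate averaging and scheduled restarts.

## 5 The Advantage of Normalization in Deterministic Generalized-Smooth Optimization

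**Theorem 1 (Lower bound).** *Suppose $\Delta\ell(\epsilon)/\epsilon^2\ge C$ and*
$$T\le\frac c\Lambda\cdot\frac{\Delta\sqrt{\ell(\epsilon)\bar L(\Delta)}}{\epsilon^2}.$$
*For every predetermined method with exact gradients, there is an $F$ satisfying Assumption 1, in dimension $O(\Delta\ell(\epsilon)/\epsilon^2)$, such that with probability at least $9/10$,*
$$\|\nabla F(w_t)\|\ge\epsilon\quad\text{and}\quad F(w_t)-F^*\ge c\Delta\qquad\text{for all }t\le T.$$
*Moreover, this function satisfies*
$$\|\nabla F(w)\|\ge c\min\{\epsilon,\Gamma(F(w)-F^*)\}\quad\text{whenever }F(w)-F^*\le32\Delta.\tag{1}$$

See Appendix B. Normalization therefore beats every predetermined method by a factor of order at least $\Lambda^{-1}\sqrt{\bar L(\Delta)/\ell(\epsilon)}$.

### 5.1 Proof outline and novelty

Put $L=\ell(\epsilon)$. A predetermined method acts separately on the summands of a separable objective. Our first summand is a chain of $n\approx\Delta L/\epsilon^2$ links, all of which must be traversed to make the gradient small. Our second is the concave function $-\lambda y^2/2$ with $\lambda\approx L$. We show that any weights that traverse the chain multiply $y_0$ by at least $2^n$. So one of the two summands always has a large gradient.

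The concave summand is unbounded below. We repair it by inserting narrow steep rises, whose total width on the scale $\log y$ is about $\sqrt{L/\bar L(\Delta)}$. We then choose $\log_2y_0$ uniformly in an interval of length $n$. Unless $T\gtrsim n\sqrt{\bar L(\Delta)/L}$, up to the factor $\Lambda$, the iterates are likely to miss every rise.

### 5.2 Comparison with GD

Without momentum, a deterministic schedule pays the square of this factor, up to logarithms. See Appendix C.

**Proposition 1.** *Suppose $\Delta\ell(\epsilon)/\epsilon^2\ge C\Lambda$ and $T\le c\Delta\bar L(\Delta)/(\Lambda^2\epsilon^2)$. For all fixed $h_0,\dots,h_{T-1}\ge0$, there is an $F:\mathbb R\to\mathbb R$ satisfying Assumption 1 on which $w_{t+1}=w_t-h_tF'(w_t)$ has $|F'(w_t)|\ge\epsilon$ for all $t\le T$.*

## 6 Randomized Momentum for Stochastic Generalized-Smooth Optimization

**Assumption 2 (Affine variance).** Given the past, a query at $w$ returns $g$ with $\mathbb Eg=\nabla F(w)$ and
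$$\mathbb E\|g-\nabla F(w)\|^2\le\tau_1^2\|\nabla F(w)\|^2+\tau_2^2.$$
Here $\tau_1,\tau_2\ge0$ are arbitrary. We write $\nu=1+\tau_1^2$.

Up to constants, this includes the almost-sure bound of Yang et al. (2025), which also requires $\tau_1<1$.

### 6.1 The Algorithm

Start from $x_0=w_0$ and $v_0=0$. Draw independent exponential variables $\theta_t$ of mean one, query $g_t$ at $w_t$, and iterate
$$w_t=x_t+\theta_tv_t,\qquad x_{t+1}=w_t-\gamma g_t,\qquad v_{t+1}=\frac{v_t-\eta g_t}{1+q}.\tag{2}$$
This is a predetermined method, with $h_{t,j}=\gamma+\eta\sum_{i=j+1}^t\theta_i(1+q)^{j-i}$.

### 6.2 Convergence Analysis

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold. Choose*
$$T\ge2^{16}\nu^2\left(\frac{\Delta\sqrt{\ell(\epsilon)\bar L(\Delta)}}{\epsilon^2}+\frac{\Delta\ell(\epsilon)\tau_2^2}{\epsilon^4}\right),$$
$$\eta=\min\left\{\frac1{2560\nu^2\bar L(\Delta)},\frac\Delta{T\tau_2^2}\right\},\qquad\gamma=2\nu\eta,\qquad q=\sqrt{\eta\ell(\epsilon)}.$$
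*Then (2) satisfies $\min_{t<T}\|\nabla F(w_t)\|<\epsilon$ with probability at least $1/2$.*

See Appendix D. Running $\lceil\log_2(1/\delta)\rceil$ independent copies reduces the failure probability to $\delta$.

**Remark 2.** For exact gradients, Theorems 1 and 2 match up to $\Lambda$, which answers Q1. If $L_1\epsilon^\alpha\le L_0$ and $\tau_1=O(1)$, the noise term is $O(\Delta L_0\tau_2^2/\epsilon^4)$. This matches the lower bound of Arjevani et al. (2023) for all algorithms. In this regime, normalization improves only the noise-free term.

#### 6.2.1 Proof outline and novelty

For exponential $\theta$, integration by parts gives
$$\mathbb E[F(x+\theta v)-F(x)]=\mathbb E\langle\nabla F(x+\theta v),v\rangle$$
whenever the integrals converge. The momentum step therefore has no curvature error in expectation, and stability places no constraint on the friction $q$.

To measure progress, we pair the momentum recursion with the *clipped* gradient $\psi_\epsilon$, whose Lipschitz constant is only $\ell(\epsilon)$. Clipping thus appears in the analysis alone. Stability involves $\bar L(\Delta)$, progress involves $\ell(\epsilon)$, and the best choice of $q$ yields their geometric mean.

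#### 6.2.2 Predetermined methods under the generalized PŁ condition

**Assumption 3.** For some $\mu>0$ and $\rho\in(0,2]$, we have $\|\nabla F(w)\|^\rho\ge2\mu(F(w)-F^*)$ whenever $F(w)-F^*\le32\Delta$.

Put $G_s=(2\mu s)^{1/\rho}$ and
$$\mathcal N(s)=\frac{s\,\ell(G_s)}{G_s^2},\qquad\mathcal P(s)=\frac{s\sqrt{\ell(G_s)\bar L(s)}}{G_s^2}.$$
By Lemma 1(b), normalized steps halve a gap $s$ in $O(\mathcal N(s))$ iterations. The same lemma gives $\mathcal N(s)\ge1/2$ for every attained gap $s\in(0,32\Delta]$, so $\mathcal N$ acts as a condition number.

**Theorem 3.** *Consider the class given by Assumptions 1–3 with $\tau_2=0$. Let $0<\zeta<\Delta$ and $K=\lceil\log_2(\Delta/\zeta)\rceil$.*

*(a) With scheduled restarts, the final point of (2) has gap at most $\zeta$, with probability at least $1/2$, after $O\big(\nu^2K^{2/\rho+7/2}(\mathcal P(\Delta)+\mathcal P(\zeta))\big)$ iterations.*

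*(b) Suppose $\mathcal N\ge C$ on $(0,32\Delta]$ and $\zeta<c\Delta$. Every predetermined method needs $\Omega(\mathcal P(\Delta)/\Lambda)$ iterations in the worst case to reach gap $\zeta$ with probability $1/2$, even with exact gradients.*

See Appendix E. The bounds match up to logarithms whenever $\mathcal P(\zeta)\lesssim\mathcal P(\Delta)$, which always holds for $\rho=2$. For example, take $\alpha=1$ and $\rho=2$, let $L_0/\mu$ be a large constant, and let $\kappa=L_1^2\Delta/\mu\ge1$. Normalized steps need $\tilde O(\kappa^{1/2})$ iterations, while the best predetermined method needs $\tilde\Theta(\kappa^{3/4})$.

For $\rho<2$ and small $\zeta$, the term $\mathcal P(\zeta)$ is of order $L_0\mu^{-2/\rho}\zeta^{1-2/\rho}$. Masiha et al. (2026) prove this rate optimal for $1\le\rho<2$ in their smooth sublevel-set model.

## 7 Conclusion

Predetermined momentum recovers the square root of the speedup that normalization offers over GD. Up to the factor $\Lambda$, no choice of nonnegative weights recovers more. The optimal noise term requires no normalization at all.

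Three questions remain open here. We do not know whether Theorem 1 holds for weights of arbitrary sign, whether a deterministic method can match Theorem 2, or whether the logarithmic gap at $\alpha=1$ can be closed.

## Appendix A: Proof of Lemma 1 and Auxiliary Bounds

(a) Let $G=\|\nabla F(w)\|$. On shrinking neighborhoods of $w$, the gradient has Lipschitz constant at most $\ell(G)+o(1)$. Near $\nabla F(w)$, the projection has Lipschitz constant at most $\min\{1,u/G\}+o(1)$. The product of the limits is at most $\ell(u)$. Applying this local bound along segments proves the claim.

(b) Let $e=\nabla F(w)/\|\nabla F(w)\|$. By (a), for $0\le t\le u/\ell(u)$,
$$\langle\psi_u(w-te),e\rangle\ge u-\ell(u)t\ge0.$$
The gradient equals $\psi_u$ times a scalar that is at least one, so it satisfies the same bound. Integrate over $t$.

(c) If $L_1G^\alpha\le L_0$, then $\ell(G)\le2L_0$. Otherwise $G^{2-\alpha}\le4L_1s$, and the claim follows from $\alpha/(2-\alpha)\le1$. ∎

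**Lemma 2.** *The function $\Gamma$ is increasing and concave, with $\Gamma(0)=0$. If $u^2/\ell(u)\le s$, then $u\le\Gamma(s)$. For $G=\Gamma(s)$,*
$$\frac{G^2}{2\ell(G)}\le s\le\frac{G^2}{\ell(G)},\qquad\bar L(s)\le\ell(G)\le4\bar L(s),$$
$$\Psi(G)\le\frac G{\ell(G)}\cdot\begin{cases}1/(1-\alpha),&\alpha<1,\\1+\log(\ell(G)/L_0),&\alpha=1.\end{cases}$$

*Proof.* The derivative $\Gamma'=\ell(\Gamma)/\Gamma$ is positive and decreasing. For $u\le G$ we have $u/\ell(G)\le u/\ell(u)\le G/\ell(G)$. Integrating gives the bounds on $s$ and the implication.

Next, $G^2\ge sL_1G^\alpha$ gives $\ell(G)\ge\bar L(s)$, and Lemma 1(c) gives the reverse bound.

For $\alpha<1$, integrate $1/\ell(u)\le(G/u)^\alpha/\ell(G)$. For $\alpha=1$, put $x=L_1G/L_0$. Then $\Psi(G)\ell(G)/G=(1+1/x)\log(1+x)\le1+\log(1+x)$. ∎

## Appendix B: Proof of Theorem 1

For $u\in\mathbb R^n$, let $\operatorname{prog}(u)$ be the largest $i$ with $|u_i|>1/2$, or $0$ if there is none. We use the function $\bar f:\mathbb R^n\to\mathbb R$ of Carmon et al. (2020). It has the following properties; see also Arjevani et al. (2023, Lemma 2).

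- **(P1)** $|\bar f|\le12n$, $\|\nabla\bar f\|_\infty\le23$, and $\nabla\bar f$ is $152$-Lipschitz.
- **(P2)** $\partial_i\bar f(u)=0$ for $i>\operatorname{prog}(u)+1$.
- **(P3)** If $|u_n|\le1$, then $\|\nabla\bar f(u)\|>1$.

**Step 0: Reduction.** Let $D=\Delta/(72C_1)$, where $C_1\ge1$ is an absolute constant from Step 4. We construct an $F$ with $F^*=0$ and $F(w_0)\le72D$ such that

1. $\|\nabla^2F\|\le C_1\ell(\|\nabla F\|)$ almost everywhere;
2. $\|\nabla F\|\gtrsim\min\{\epsilon,\Gamma(F)\}$ on $\{F\le32\cdot72D\}$;
3. with probability at least $9/10$, all iterates have $\|\nabla F\|\ge\epsilon$ and $F\ge D$.

This suffices. Apply the construction to the weights $h_{t,j}/C_1$ and take the objective $C_1F(w/C_1)$, translated to the prescribed initial point. Inequality (1) follows from the concavity of $\Gamma$.

Set
$$L=\ell(\epsilon),\qquad r=\epsilon/L,\qquad n=\lfloor DL/\epsilon^2\rfloor,\qquad R=\sqrt{D/L},\qquad\lambda=92L.$$
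For $C$ large we have $n\ge4$. Hence $R\ge2r$, $\epsilon r\le D/4$ and $\Gamma(D/2)\ge\epsilon$. The hypothesis on $T$ reads
$$T\lesssim c\,n\,\Lambda^{-1}\sqrt{\bar L(D)/L}.\tag{3}$$
The chain component is $Q(x)=\epsilon r(\bar f(x/r)+12n)$, with values in $[0,24D]$.

**Step 1: A saddle with narrow rises.** If $T<n$, take $b=b_{\rm in}=b_{\rm out}=0$ and skip this step. Otherwise, for $c$ small, (3) gives $\bar L(D)\ge2L\ge2L_0$. For $k\ge0$, put
$$R_k=2^kR,\qquad E_k=2^{16}4^kD,\qquad\Gamma_k=\Gamma(E_k),\qquad W_k=\Psi(\Gamma_k).$$
Lemma 2 gives $W_k\lesssim(k+1)\Lambda\sqrt{E_k/\bar L(E_k)}$. Since $\bar L(D)\ge2L_0$, we also have $\bar L(E_k)\ge4^{k\alpha/(2-\alpha)}\bar L(D)/2$. Therefore
$$\omega:=\sum_{k\ge0}\frac{W_k}{R_k}\lesssim\Lambda\sqrt{L/\bar L(D)}.$$
By (3), for $c$ small,
$$\omega\le\frac n{80T}\le\frac1{80}.\tag{4}$$

The intervals $J_k=[R_k-2W_k,R_k+2W_k]$ lie in $[\frac34R_k,\frac54R_k]$, so they are disjoint. Define an even function $b$ by setting, for $y\ge0$,
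$$b'(y)=\begin{cases}\max\{-\lambda y,\ \Psi^{-1}(W_k-|y-R_k|)\},&y\in J_k,\\-\lambda y,&y\notin\bigcup_kJ_k.\end{cases}$$
Normalize it by $b(y_*)=0$, where $y_*=R-W_0$.

Since $\Gamma_k\ge\epsilon$, Lemma 2 gives $\Gamma_k\ge\sqrt{E_kL}\ge2\lambda R_k$. At the endpoints of $J_k$, the second entry of the maximum equals $-\Gamma_k\le-\lambda y$. Thus $b'$ is locally Lipschitz, and $|b''|\le\max\{\lambda,\ell(|b'|)\}$. We record three facts.

- On $[0,y_*]$, we have $-\lambda y\le b'\le0$ and $b'(y_*)=0$. So $0\le b\le\lambda R^2/2=46D$.
- On $[y_*,R]$, we have $b''=\ell(b')$. So $b'=\Gamma(b)$ there, and $b(R)=E_0$.
- On $[R,\infty)$, we have $b\ge E_0$. Indeed, $b$ increases on $[R,R+W_0]$, rises by $2E_k$ across $[R_k-W_k,R_k+W_k]$, and always has $b'\ge-\lambda y$. For $R_k+W_k\le y\le R_{k+1}+W_{k+1}\le3R_k$, this gives $b(y)\ge2E_k-\lambda y^2/2\ge E_k$.

Write $b_{\rm in}=b\,\mathbf 1_{|y|\le y_*}$ and $b_{\rm out}=b-b_{\rm in}$. Both have locally Lipschitz derivatives. Where $b'=-\lambda y$ and $y\ge y_*\ge r$, we have $|b'|\ge\epsilon$. Hence
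$$|b_{\rm in}''|\le92L+\ell(|b_{\rm in}'|),\qquad|b_{\rm out}''|\le92\,\ell(|b_{\rm out}'|).\tag{5}$$

**Step 2: The objective.** We add a coordinate $z$ that the method will never move. It removes the nonoptimal stationary points at low levels.

The sets $\{|b'|\le\epsilon\}$ and $\{|b'|\ge92\epsilon\}$ are at distance at least $r/2$, because $|b''|\le92L$ between them. Choose smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$, with first derivatives $O(1/r)$ and second derivatives $O(1/r^2)$, such that

- $\chi_1=0$ on $[-r/2,r/2]$ and $\chi_1=1$ outside $(-r,r)$;
- $\chi_2=1$ on $\{|b'|\le\epsilon\}$ and $\chi_2=0$ on $\{|b'|\ge92\epsilon\}$.

Put $\chi(x,y)=\chi_1(x^{(n)})\chi_2(y)$, where $x^{(n)}$ is the last coordinate of $x$. Define
$$A(x,y,z)=D+Q(x)+b_{\rm in}(y)+c_1\epsilon r\,\chi(x,y)\big(1-\tanh(z/r)\big).$$
Choose the absolute constant $c_1\in(0,1]$ so that the $(x,y)$-gradient of the last term has norm at most $\epsilon/2$. Then
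$$D\le A\le72D,\qquad\|\nabla A\|\lesssim\epsilon\sqrt n+\lambda R\lesssim\sqrt{LD}.$$

Let $a(z)=1$ for $z\le0$. For $z\ge0$, let $a$ solve
$$Da'(z)=-\min\{Lz,\ \epsilon,\ \Gamma(Da(z))\},\qquad a(0)=1,$$
and remain zero once it reaches zero. Put $m(z)=\min\{\epsilon,\Gamma(Da(z))\}$.

On $[0,r]$, we have $a\ge1/2$ and $Da'=-Lz$. For $z\ge r$, we have $Da'=-m$ and $|Da''|\le\ell(m)$. Also $m=\epsilon$ for $z\le r$. By concavity of $\Gamma$,
$$m\ge\max\{a\epsilon,\ D|a'|\}\quad\text{everywhere}.\tag{6}$$

The objective is
$$F(x,y,z)=a(z)A(x,y,z)+b_{\rm out}(y)+\frac L2\min\{z,0\}^2.$$
Its gradient is locally Lipschitz and $F^*=0$. Start from $w_0=(0,y_0,0)$, where $y_0=2^{-S}r$ and $S\in[0,n]$ is chosen in Step 5. Then $F(w_0)\le72D$.

**Step 3: Gradient lower bounds.** We claim that everywhere
$$\|\nabla F\|\gtrsim m(z)+a|b_{\rm in}'|+|b_{\rm out}'|.\tag{7}$$
Every term of $\partial_zF$ is nonpositive. Thus $|\partial_zF|\ge D|a'|=m$ for $z\ge r$, and $|\partial_zF|\ge\epsilon$ for $z\le-r$.

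Suppose $|z|\le r$. If $\chi=1$, the hyperbolic tangent gives $|\partial_zF|\gtrsim\epsilon$. If $\chi<1$, then either $\|\nabla Q\|>\epsilon$ by (P3), or $|b'|>\epsilon$. In both cases $\|\nabla_{x,y}F\|\ge a\epsilon/2\ge\epsilon/4$. This proves $\|\nabla F\|\gtrsim m$.

At most one of $b_{\rm in}'$ and $b_{\rm out}'$ is nonzero at any point. So $a|b_{\rm in}'|+|b_{\rm out}'|\le|\partial_yF|+a\epsilon/2$, and (7) follows from (6).

Now suppose $F\le32\cdot72D$. If $z\le r$, property 2 follows from $m=\epsilon$. If $z\ge r$, then $F\le72Da+b_{\rm out}$. Since $b_{\rm out}<2^{16}D$, Step 1 gives $|b_{\rm out}'|=\Gamma(b_{\rm out})$. Concavity yields $\Gamma(F)\le72\Gamma(Da)+\Gamma(b_{\rm out})$. Together with (7), this proves property 2.

**Step 4: The Hessian.** Recall that $t\ell(u)\le\ell(tu)$ for $0\le t\le1$. By (P1), (5) and (6),
$$\begin{aligned}
a\|\nabla^2A\|&\lesssim aL+a\ell(|b_{\rm in}'|)\le\ell(m)+\ell(a|b_{\rm in}'|),\\
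|a'|\,\|\nabla A\|&\lesssim m\sqrt{L/D}\le mL/\epsilon\le\ell(m),\\
|a''|A+L\,\mathbf 1_{z<0}&\lesssim\ell(m),\\
|b_{\rm out}''|&\lesssim\ell(|b_{\rm out}'|).
\end{aligned}$$
These account for all terms of $\nabla^2F$, and the constants are absolute. By (7), property 1 follows.

**Step 5: The trajectory.** Fix the weights. Define $u_0=0$, $p_0=1$ and
$$u_t=-L\sum_{j<t}h_{t,j}\nabla\bar f(u_j),\qquad p_t=1+\lambda\sum_{j<t}h_{t,j}p_j.$$
Write $i_t=\operatorname{prog}(u_t)$. By (P2), $i_t\le t$. We claim that
$$p_t\ge2^{i_t}.\tag{8}$$
This is clear when $i_t=0$. Suppose $i_t=i\ge1$. Applying (P1) and (P2) to coordinate $i$ gives
$$\frac12<23L\sum_{j<t:\ i_j\ge i-1}h_{t,j}.$$
By induction and nonnegativity of the weights, $p_t\ge\lambda2^{i-1}/(46L)=2^i$. This proves (8).

Suppose first that $T\ge n$. Draw $S$ uniformly from $[0,n]$, independently of the weights. The event $p_ty_0\in J_k$ confines $S$ to an interval of length
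$$\log_2\frac{R_k+2W_k}{R_k-2W_k}\le\frac{8W_k}{R_k}.$$
The point $y_0\le R/2$ lies in no $J_k$. By (4), the probability that $p_ty_0\in\bigcup_kJ_k$ for some $t\le T$ is at most $8T\omega/n\le1/10$. By Fubini's theorem, we can fix $S$ so that this bound holds over the weights alone.

Outside this event, we show inductively that $w_t=(ru_t,p_ty_0,0)$. At such a point there are two cases.

- If $i_t<n$, then $\chi_1=0$, and $\|\nabla Q\|>\epsilon$ by (P3).
- If $i_t=n$, then (8) gives $p_ty_0\ge r$. So $|b'|=\lambda p_ty_0\ge92\epsilon$ and $\chi_2=0$.

In either case $\chi=0$. Also $\nabla\chi=0$, because $\chi\ge0$. Since $a(0)=1$ and $a'(0)=0$,
$$\nabla F(w_t)=\big(\epsilon\nabla\bar f(u_t),\ -\lambda p_ty_0,\ 0\big).$$
This continues the induction and gives $\|\nabla F(w_t)\|\ge\epsilon$. Moreover, $F(w_t)\ge A(w_t)\ge D$.

If $T<n$, only the first case occurs, and the same argument applies with $w_t=(ru_t,y_0,0)$. This proves property 3. ∎

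## Appendix C: Proof of Proposition 1

Let $D=c_2\Delta/\Lambda$, $G=\Gamma(D)$ and $W=\Psi(G)$. Choose $c_2$ small, and then $C$ large. Lemma 2 gives
$$\epsilon\le G,\qquad D\le WG\le\Delta/12,\qquad G/W\gtrsim\bar L(\Delta)/\Lambda^2.$$
So we may assume $12TW\epsilon^2/G\le\Delta/2$. Call step $j$ *long* if $h_jG\ge12W$, and *short* otherwise.

For $g\in[\epsilon,G]^T$, set $y_t=\sum_{i<t}h_ig_i$ and
$$\varphi(y)=\max\Big\{\epsilon,\ \max_{j\text{ long}}\Psi^{-1}(W-|y-y_j|)\Big\}.$$
The map $g\mapsto(\varphi(y_t))_{t<T}$ is continuous from the cube to itself. By Brouwer's theorem it has a fixed point, which we now use. Every long step then has $g_j=G$ and length at least $12W$.

Define $F'$ as follows.

- On $(-\infty,y_T]$, outside the long steps, set $F'=-\varphi$.
- Inside a long step $[y_j,y_{j+1}]$, let $\delta(y)$ be the distance to the nearer endpoint. Set $F'(y)=\max\{-\varphi(y),\Psi^{-1}(\min\{W,\delta(y)-2W\})\}$.
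- After $y_T$, let $F''=\ell(|F'|)$ until $F'$ reaches zero, and then keep $F'=0$.

This derivative is continuous, with $|F'|\le G$ and $|F''|\le\ell(|F'|)$. GD started at $0$ visits exactly the points $y_t$, where $|F'|\ge\epsilon$.

It remains to bound the gap. Assign to a long step $j$ the block $[y_j-W,y_{j+1}]\cap[0,y_T]$, with earlier blocks removed. On this block, $F'$ is negative on a set of length at most $5W$, and $F'=G$ on a set of length at least $6W$. So a completed block does not decrease $F$, and an incomplete block decreases it by at most $5WG$.

A short step with $g_t>\epsilon$ lies in $[y_j-W,y_j]$ for some long $j$. Therefore the part of $[0,y_T]$ outside the blocks is covered by short steps with $g_t=\epsilon$. Their total length is at most $12TW\epsilon/G$, and $F'=-\epsilon$ on that part.

The decrease after $y_T$ is at most $D\le WG$, and $F\ge F(0)$ to the left of $0$. Hence
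$$F(0)-F^*\le6WG+12TW\epsilon^2/G\le\Delta.\qquad∎$$

## Appendix D: Proof of Theorem 2

Write $f=F-F^*$. We use general parameters, which Appendix E also needs. Suppose
$$f(x_0)\le D\le E,\qquad\eta\le\frac1{160\nu^2\bar L(E)},\qquad\gamma=2\nu\eta,\qquad\eta T\tau_2^2\le D.\tag{9}$$

Let $\phi(0)=0$, and let $\phi'$ equal $1$ on $[0,E]$, decrease linearly to $0$ on $[E,2E]$, and vanish afterwards. Put $\tilde f=\phi\circ f$.

At a point with $f\le2E$ and gradient norm $G$, Lemma 1 bounds the local Lipschitz constant of $\nabla\tilde f$ by
$$\ell(G)+G^2/E\le5\ell(G)\le40\bar L(E)=:M.$$
Elsewhere $\nabla\tilde f=0$. Thus $\tilde f$ is bounded, nonnegative and $M$-smooth, and $\|\nabla\tilde f\|^2\le2M\tilde f$.

The *modified run* is (2) with each answer at $w$ multiplied by $\phi'(f(w))$. This oracle satisfies Assumption 2 for $\tilde f$. The modified and true runs coincide outside the event
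$$\mathcal B=\{f(w_t)>E\text{ for some }t<T\}.$$
All iterates below belong to the modified run. Write $\nabla_t=\nabla\tilde f(w_t)$ and
$$H_t=\tilde f(x_t)+\frac{\|v_t\|^2}{2\eta},\qquad H_t'=\tilde f(w_t)-\langle\nabla_t,v_t\rangle+\frac{\|v_t\|^2}{2\eta}.$$
Young's inequality and $\eta M\le1/4$ give
$$\tfrac12\tilde f(w_t)\le H_t'\le2\tilde f(w_t)+\|v_t\|^2/\eta.\tag{10}$$

**Lemma 3 (Stability).** *Under (9), for every $q>0$,*
$$\mathbb P(\mathcal B)\le\frac{4D}E,\qquad\mathbb EH_T\le2D,\qquad\sum_{t=1}^T\mathbb E\|v_t\|^2\le\frac{2D\eta}q,\qquad\sum_{t<T}\mathbb E\|g_t\|^2\le\frac{3D}\eta.$$
*If $\tau_2=0$, then $H_0,H_0',H_1,H_1',\dots,H_T$ is a nonnegative supermartingale.*

*Proof.* For $k(\theta)=\tilde f(x_t+\theta v_t)$, integration by parts gives $\int_0^\infty(k-k')e^{-\theta}d\theta=k(0)$. So averaging $H_t'$ over $\theta_t$ gives $H_t$.

Next, $M\gamma^2\le\eta$, so
$$\tilde f(x_{t+1})\le\tilde f(w_t)-\gamma\langle\nabla_t,g_t\rangle+\tfrac\eta2\|g_t\|^2.$$
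The momentum update gives
$$\frac{(1+q)^2}{2\eta}\|v_{t+1}\|^2=\frac{\|v_t\|^2}{2\eta}-\langle g_t,v_t\rangle+\tfrac\eta2\|g_t\|^2.$$
Let $\mathbb E_t$ average over $g_t$ alone. Add the two displays and use $\mathbb E_t\|g_t\|^2\le\nu\|\nabla_t\|^2+\tau_2^2$. This yields
$$\mathbb E_t\Big[H_{t+1}+\frac q\eta\|v_{t+1}\|^2\Big]+\nu\eta\|\nabla_t\|^2\le H_t'+\eta\tau_2^2.$$
Summing over $t$,
$$\mathbb EH_T+\frac q\eta\sum_{t=1}^T\mathbb E\|v_t\|^2+\nu\eta\sum_{t<T}\mathbb E\|\nabla_t\|^2\le2D.$$
The three moment bounds follow.

Adding $(T-t)\eta\tau_2^2$ to both $H_t$ and $H_t'$ makes the interlaced sequence a nonnegative supermartingale that starts at or below $2D$. On $\mathcal B$ it reaches $E/2$, by (10). The maximal inequality for nonnegative supermartingales gives $\mathbb P(\mathcal B)\le4D/E$. ∎

**Lemma 4 (Progress).** *In addition to (9), suppose $\epsilon^2\le2\ell(\epsilon)D$ and $q=\sqrt{\eta\ell(\epsilon)}$. Let $T_0=D\epsilon^{-2}\sqrt{\ell(\epsilon)/\eta}$. Let $N$ count the times $t<T$ with $f(w_t)\le E$ and $\|\nabla F(w_t)\|\ge\epsilon$. Then*
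$$\mathbb EN\le9\nu T_0+\sqrt{2TT_0}.$$

*Proof.* Put $L=\ell(\epsilon)$ and $e_t=\psi_\epsilon(w_t)$, the clipped gradient of the original $F$. Then $\langle e_t,\nabla_t\rangle$ is always nonnegative, and is at least $\epsilon^2$ at every counted time. Hence
$$\eta\epsilon^2\,\mathbb EN\le\mathbb E\sum_{t<T}\langle e_t,\eta g_t\rangle.$$
Since $\eta g_t=v_t-(1+q)v_{t+1}$ and $v_0=0$,
$$\sum_{t<T}\langle e_t,\eta g_t\rangle=\sum_{t=1}^{T-1}\langle e_t-e_{t-1},v_t\rangle-\langle e_{T-1},v_T\rangle-q\sum_{t<T}\langle e_t,v_{t+1}\rangle.$$

We have $w_t-w_{t-1}=\theta_tv_t-\gamma g_{t-1}$, with $\theta_t$ independent of $v_t$. By Lemma 1(a),
$$\mathbb E\langle e_t-e_{t-1},v_t\rangle\le L\,\mathbb E\Big[\tfrac32\|v_t\|^2+\tfrac{\gamma^2}2\|g_{t-1}\|^2\Big].$$
For the other terms, use $\|e_t\|\le\epsilon$ and the Cauchy–Schwarz inequality. Lemma 3 then gives
$$\eta\epsilon^2\,\mathbb EN\le\frac{3LD\eta}q+6\nu^2LD\eta+2\epsilon\sqrt{\eta D}+\epsilon\sqrt{2D\eta qT}.$$
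Since $T_0=LD/(q\epsilon^2)=Dq/(\eta\epsilon^2)$, this becomes
$$\mathbb EN\le3T_0+6\nu^2qT_0+2\sqrt{T_0/q}+\sqrt{2TT_0}.$$
Lemma 1(c) gives $L\le M$, so $q\le1/(2\nu)$. Also $qT_0=LD/\epsilon^2\ge1/2$. The second and third terms are therefore at most $3\nu T_0$ and $3T_0$. ∎

*Proof of Theorem 2.* The function $u^2/\ell(u)$ is increasing. So if $\epsilon^2>2\ell(\epsilon)\Delta$, Lemma 1(b) already gives $\|\nabla F(w_0)\|<\epsilon$.

Otherwise take $D=\Delta$ and $E=16\Delta$. The chosen parameters satisfy (9), and
$$T_0\le\max\left\{\frac{51\nu\Delta\sqrt{\ell(\epsilon)\bar L(\Delta)}}{\epsilon^2},\ \sqrt{\frac{T\Delta\ell(\epsilon)\tau_2^2}{\epsilon^4}}\right\}\le\frac T{128\nu}.$$
Thus $\mathbb P(\mathcal B)\le1/4$ and $\mathbb EN\le T/4$. The true run can fail only if $\mathcal B$ occurs or $N=T$. By Markov's inequality, this has probability at most $1/2$. ∎

## Appendix E: Proof of Theorem 3

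**(a)** Let $\delta=1/(32K)$. For stage $k=0,\dots,K-1$, set
$$D=2^{-k}\Delta,\qquad E=\min\{32\Delta,4D/\delta\},\qquad\epsilon=(2\mu\delta D)^{1/\rho}.$$
Each stage starts from the previous stage's final point $x_T$, with zero momentum. Suppose its initial gap is at most $D$. We bound the probability that its final gap exceeds $D/2$.

If $\epsilon^2>2\ell(\epsilon)D$, skip the stage. This condition involves only the parameters. In this case the initial gradient norm is below $\epsilon$, so Assumption 3 shows that the gap is already below $\delta D$.

Otherwise use $\eta=1/(160\nu^2\bar L(E))$, the values of $\gamma,q,T_0$ from Appendix D, and $T=\lceil18\nu T_0/\delta^2\rceil$. Lemmas 3 and 4, together with $qT_0\ge1/2$, give
$$\mathbb P(\mathcal B)\le\frac{2^{-k}}8+\delta,\qquad\mathbb EN\le\delta T,\qquad\frac1T\sum_{t<T}\frac{\mathbb E\|v_t\|^2}\eta\le\frac{2D}{qT}\le\delta D.$$

For the analysis, draw $t$ uniformly from $\{0,\dots,T-1\}$. By Assumption 3,
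$$\mathbb P(\delta D<f(w_t)\le E)\le\mathbb EN/T\le\delta.$$
Let $\mathcal A=\{f(w_t)\le\delta D\}$. The supermartingale property and (10) give
$$\mathbb E[H_T\mathbf 1_{\mathcal A}]\le\mathbb E[H_t'\mathbf 1_{\mathcal A}]\le3\delta D.$$
Hence $\mathbb P(\mathcal A\cap\{H_T>D/2\})\le6\delta$. Since $H_T\le D/2$ implies $f(x_T)\le D/2$, the stage fails with probability at most $2^{-k}/8+8\delta$. Summing over stages gives at most $1/2$.

Each stage has length $O(\nu^2\delta^{-2/\rho-5/2}\mathcal P(D))$, with $D\in[\zeta,\Delta]$. The function $\mathcal P^2$ is a positive combination of powers of $D$, so it is convex in $\log D$ and is maximized at an endpoint. Summing the $K$ stage lengths proves (a).

**(b)** Let $c_0\le1$ be the constant in (1), and apply Theorem 1 with $\epsilon=G_{32\Delta}/c_0$. Its hypothesis holds for $C$ large, because
$$\Delta\ell(\epsilon)/\epsilon^2\ge c_0^2\,\mathcal N(32\Delta)/32.$$

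Let $0<s\le32\Delta$ and $u=G_s/c_0$. Then $u^2/\ell(u)\le s/(c_0^2\mathcal N(s))\le s$, so $u\le\Gamma(s)$ by Lemma 2. Also $u\le\epsilon$. Thus (1) gives $\|\nabla F\|\ge G_s$ at every point with gap $s$, which is Assumption 3.

With probability at least $9/10$, the gap stays at least $c\Delta>\zeta$ for $\Omega(\mathcal P(\Delta)/\Lambda)$ iterations. ∎
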